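# Strong Lower Bounds for All Bounded-memory Policy Iteration Rules in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Iteration (PI) is a standard method for solving Markov Decision Problems (MDPs) and turn-based stochastic games. Its variants differ in the *switching rule*, which decides which improvable states to update. A *strong* bound on PI depends only on the numbers of states and actions. Polynomial strong bounds have so far been ruled out for individual rules, and for classes of deterministic rules with almost no memory. In this paper, we rule them out on stochastic games for *every* rule that observes the improvable states, ordered by gain, and has bounded memory. The rule may be randomised, may depend on its history, and may use unlimited computation. If the improving player has $n$ states and the rule has $M$ bits of memory, we construct games with $\text{poly}(n)\cdot M\cdot\text{polylog}(M)$ states on which it takes $n^{\Omega(\log\log n)}$ iterations. Hence no such rule has a polynomial strong bound on $S$-state games using $S^{1-\epsilon}$ bits of memory. The result needs no complexity-theoretic assumption. Our main construct is a recursive system of hidden cycles, which the opponent's best response rewires pseudorandomly whenever the rule makes progress.

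## 1 Introduction

Policy Iteration [Howard, 1960] solves an MDP by repeating two steps: evaluate the current policy, and switch actions at some of the states found to be improvable. The same method solves two-player turn-based stochastic games, if each policy is evaluated against the opponent's best response [Hoffman and Karp, 1966; Condon, 1992]. The only freedom lies in choosing the states to switch. Can this choice be made so that few iterations always suffice?

The analysis of PI has largely relied on a combinatorial view. With two actions per state, policies are the vertices of an Acyclic Unique Sink Orientation (AUSO) [Szabó and Welzl, 2001], and an evaluation reveals the outgoing edges of a vertex. Gupta and Kalyanakrishnan [2017] treat a PI algorithm as a rule that maps a vertex and its outgoing edges to the next vertex. By nesting AUSOs recursively, they obtain a strong bound of $k^{0.7207n}$ iterations for MDPs with $n$ states and $k$ actions. Arguments of this type apply equally to games, for which no strongly polynomial algorithm has been published. It is therefore natural to ask how far better rules could take us.

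We show that on games they cannot reach a polynomial bound. This remains true if the rule is also given random bits, unlimited computation, and any amount of memory polynomial in the number of states that it controls.

Section 2 places the result among earlier lower bounds, and Section 3 states it formally. In Section 4, we introduce *recursive locks*, which are hard for every rule but need exponentially many random bits. In Section 5, we compress them into small games. Section 6 discusses what remains open.

## 2 Related Work and Contribution

For a fixed discount factor, Howard's rule is strongly polynomial even on games [Hansen *et al.*, 2013]. For arbitrary discount factors, Random-Facet takes a subexponential expected number of iterations [Ludwig, 1995]. Outside PI, linear programming, and with it MDP planning, has recently been shown to be strongly polynomial (see Li *et al.* [2026], who improve a result of OpenAI). Stochastic games can now be solved in time quasipolynomial in their *bit length* [OpenAI, 2026], which is a weak bound.

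Lower bounds are summarised in Table 1. Most are built for one rule: Howard's [Friedmann, 2011; Fearnley, 2010], Random-Edge and Random-Facet [Friedmann *et al.*, 2011], Cunningham's [Avis and Friedmann, 2017], Zadeh's [Disser *et al.*, 2023], or Dantzig's [Mei, 2026]. Disser *et al.* [2026] propose to treat whole classes of rules, defined by the information that they use. Their rules are deterministic, and see only *rankings* of the improving actions, not their identities. They allow either no memory, or $o(S/\log S)$ memory *states* on inputs of size $S$.

Table 1: Superpolynomial lower bounds. Here $S$ is the size of the instance, and $n$ the dimension of the cube.

| Source | Algorithms | Memory (bits) | Instances | Bound |
|---|---|---|---|---|
| Several (see text) | One rule each | – | MDPs, games | (Sub)exponential |
| Disser *et al.* [2026] | Deterministic, three rankings | 0 | MDPs | $2^{\Omega(\sqrt S)}$ |
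| Disser *et al.* [2026] | Deterministic, index ranking | $<\log_2 S$ | Parity games | $S^{\omega(1)}$ |
| Baligács *et al.* [2026] | All | Unlimited | Abstract AUSOs | $n^{\Omega(\log n)}$ |
| This paper | All rules of Section 3 | $S^{1-\epsilon}$ | Stochastic games | $S^{\Omega(\log\log S)}$ |

The closest work is that of Baligács *et al.* [2026], who prove that every algorithm needs $n^{\Omega(\log n)}$ vertex evaluations on abstract AUSOs. Building on Schurr and Szabó [2004], they hide random faces behind the outgoing edges of an instance that is already hard, and start a fresh instance whenever a hidden face is entered. Our recursion has the same outline. However, their orientations are not claimed to arise from any optimisation problem, and passing to concrete instances is a real obstacle. With unlimited resources, polynomially many queries solve any total search problem whose instance has a short description [Komargodski *et al.*, 2019].

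Our contribution is a lower bound of this general kind for actual games. It needs a way to hide a face inside a game, which we achieve with *chains*, and a way for the opponent to rewire the game during the run. Our locks descend from the cycle gadgets of Friedmann [2011]. Circuits have been simulated in games for a different purpose by Fearnley and Savani [2016]. The pseudorandom generator is that of Nisan [1992].

## 3 Games and Switching Rules

### 3.1 Definitions

**Game.** A (turn-based stochastic) game has finitely many states, each owned by Max or Min. As in an MDP, it has rewards $R$, transition probabilities $T$, and a discount factor $\gamma\in[0,1)$. Max owns $n$ states, each with actions $0$ and $1$. A *policy* $\pi$ picks an action at each of them. Its value function is the unique solution of
$$Q^\pi(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V^\pi(s'),$$
with $V^\pi(s)=Q^\pi(s,\pi(s))$ at Max's states and $V^\pi(s)=\min_aQ^\pi(s,a)$ at Min's states. The *gain* of a Max state $s$ is $Q^\pi(s,1-\pi(s))-V^\pi(s)$. The state is *improvable* if its gain is positive. A policy is optimal exactly when it has no improvable state.

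**Rule.** An *$M$-bit rule* maintains a policy and a string of $M$ bits. In iteration $t$, it is shown the list of improvable states, sorted by gain. It stops if the list is empty. Otherwise it switches a non-empty subset of these states and rewrites the string. Both choices are arbitrary functions of $t$, the policy, the list, the string, and a read-only random tape. The tape also determines the initial policy and string.

With $M=\text{poly}(n)$, this definition includes every individual rule named in Section 2. It also includes Batch-Switching PI [Kalyanakrishnan *et al.*, 2016], the randomised rule of Mansour and Singh [1999], and every memoryless rule for walking on an AUSO.

### 3.2 Main Result

**Theorem 1.** *There are constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $M\ge2$. There is a distribution over games, each having $n$ Max states and at most $n^CM(\log_2M)^C$ states in all, on which every $M$-bit rule performs at least $n^{c\log\log n}$ iterations with probability $1-o(1)$ as $n\to\infty$.*

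**Corollary 2.** *Fix $\epsilon\in(0,1)$. Every rule that uses at most $S^{1-\epsilon}$ bits on $S$-state games takes $S^{\Omega(\log\log S)}$ expected iterations on some $S$-state game.*

*Proof.* Apply Theorem 1 with $n=\lfloor S^{\epsilon/(2C)}\rfloor$ and $M=\lceil S^{1-\epsilon}\rceil$, and pad the games with unused Min states. □

These are statements about strong bounds. The numbers in our games may need exponentially many bits, so we claim no bound in terms of bit length.

## 4 Recursive Locks

A lock is a secret set of states, with one *right* action at each. It closes when all these states take their right actions. Locks are arranged in levels. A lock stays invisible as long as the levels below it have many improvable states. Closing it replaces all less significant locks by fresh ones. Thus, much as in a Recursive AUSO, each step at one level requires a complete run of the level below.

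In this section, "state" means Max state. We describe preferences between actions using shortest paths, and turn them into a game in Section 5.

### 4.1 Construction

**Parameters.** Let $D$ be a sufficiently large integer. For $1\le d\le D$, set
$$r=8^D,\quad \lambda_d=r^{5^{d-1}},\quad N=\lambda_D^{10},\quad W_d=N/\lambda_d^4,\quad L=\sqrt N .$$
For $0\le d\le D$, let $K_d=\sum_{e>d}W_e\lambda_e$. For $d\ge1$, we have
$$K_{d-1}\le2W_d\lambda_d,\qquad K_d\le W_d/8,\qquad K_0\le N/2,\qquad W_d\ge L\lambda_D.$$

**Slots.** There are $N$ states of level $0$. Level $d\ge1$ has $W_d$ *slots*. Each slot has an auxiliary node called its *hub*, and $\lambda_d$ *chains*, each a sequence of $r$ states of level $d$. In total there are at most $2N$ states. Number the slots $1,\dots,m$, starting with level $D$ and ending with level $1$. Note that $m\le N$. The hub of slot $j$ is $h_j$.

**Contexts and keys.** A *context* is a string $\sigma\in\{0,1\}^m$, which will record the closed slots. Write $\sigma_{<j}=\sigma_1\dots\sigma_{j-1}$. A *key* for a slot of level $d$ consists of an ordering of the states of level below $d$, and a bit for every state. For each slot $j$ and each possible prefix $\sigma_{<j}$, draw an independent, uniformly random key. Slot $j$ uses this key in every context with that prefix.

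**Locks.** Fix $\sigma$. A slot is *old* if it, or a later slot of its level, has bit $1$. We define *live* slots and their *pins* in the order $j=1,\dots,m$. Let slot $j$ have level $d$, and let $O_d$ be the set of pins of old live slots of levels above $d$. Slot $j$ is live if

1. no level has $L$ or more ones within $\sigma_{<j}$, and
2. no chain state of slot $j$ is in $O_d$.

The pins of a live slot are the first $\lambda_d$ states in its key's ordering that are neither in $O_d$ nor pins of earlier slots of level $d$. The $i$-th pin is paired with the $i$-th chain. The pins and chain states form the slot's *support*. At each state of the support, the key's bit names the *right* action, and the other action is *wrong*.

Live slots of the same level have disjoint supports. The support of an old live slot is also disjoint from the supports of all later live slots. A live slot that is not old is called *new*. Let $q=q(\sigma)$ be the highest level with at least $L$ ones, or $0$ if there is none.

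**Graph.** The weighted graph $\Gamma(\sigma)$ has as nodes the states, the hubs, and a terminal $\bot$. Each action has exactly one edge. Initially every action leads to $\bot$ with a *fresh* weight (specified below), and every hub has an edge of weight $0$ to $\bot$.

We then insert the live slots in the order $j=m,\dots,1$. To insert slot $j$, replace the edge of $h_j$ by edges of weight $0$ to its pins. Next consider each pin $s$, with its chain $c_1,\dots,c_r$. Let the right action of $s$ currently have head $v$ and weight $w$. Make the following replacements.

- The right action of $s$ leads to $c_1$, with a fresh weight.
- The wrong action of $c_i$ leads to $v$, with weight $w$ plus a fresh weight.
- The right action of $c_i$ leads to $c_{i+1}$, with a fresh weight. Here $c_{r+1}=h_j$.

Thus a chain containing a wrong action is only a detour to $v$.

The process has one extra step, performed just after all slots of level at most $q+1$ have been processed. At every state in the support of a slot inserted so far, each action leading to $\bot$ has its weight reset to $0$. We call this the *zeroing step*. It affects at most one action per state, since right actions do not lead to $\bot$.

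Fresh weights are distinct numbers from $4^{-1},4^{-2},\dots$, reserved for their roles independently of $\sigma$. They decrease in order of insertion. Along a chain, the order is the action of the pin, the wrong and right actions of $c_1$, those of $c_2$, and so on. Let $\omega$ be the smallest fresh weight.

**Ranks.** An edge into $\bot$ has *rank* $m+1$. Any other action edge enters a chain state or the hub of some slot $j$, and has rank $j$. The edges from $h_j$ to its pins also have rank $j$. We use two properties.

**(P1)** *The edges of rank $j$, with their weights, depend only on $\sigma_{<j}$.* For $j\le m$, they first appear when slot $j$ is inserted. Afterwards they are altered only by the insertion of slots $j'<j$.

**(P2)** *Each weight is a sum of distinct fresh weights. Edges that share a fresh weight have the same head. Each edge of non-zero weight contains a fresh weight found on no other edge.* Every step of the construction preserves these statements.

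**Routes.** Fix a policy $\pi$. A *route* from a node is a non-empty walk that leaves each state $s$ by the action $\pi(s)$. A route from an action starts with that action's edge, and then obeys $\pi$. The *cost* of a route is its total weight plus $B_j$, where $j$ is the rank of its last edge and $B_j=m+1-j$. Let $U(v)$ and $U(s,a)$ be the least costs from a node and from an action. State $s$ *prefers* the action with larger $U(s,a)$.

### 4.2 Properties

**Lemma 3.** *For every $\sigma$ and $\pi$:*

*(1) $U\ge B_j$ at a state, hub or action if and only if all routes from it use only edges of rank at most $j$.*

*(2) $|U(s,0)-U(s,1)|\ge\omega$ for every state $s$.*

*Both statements hold, with the same preferences, if the $B_j$ are replaced by any reals satisfying $B_j\ge B_{j+1}+1$.*

*Proof.* Suppose two action edges of a route have the same head. They then have the same rank. Deleting everything after the first, up to and including the second, lowers the weight and preserves the final rank. So only routes without such a pair matter. By (P2), the weight of such a route is a sum of distinct fresh weights, and is below $1/3$. Hence costs are compared first by final rank and then by weight. This proves (1) and the last sentence.

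Weights are multiples of $\omega$, so for (2) it suffices to exclude a tie. Take optimal routes from the two actions of $s$, and suppose their costs are equal. The route from $\pi(s)$ cannot use the other action. The route from the other action cannot use $\pi(s)$, since it would then cost more than $U(s)$. One of the two actions has non-zero weight, and its private fresh weight occurs in exactly one of the routes. Their weights therefore differ, which is a contradiction. □

Slot $j$ is *closed* if $U(h_j)\ge B_j$. By Lemma 3(1) and (P1), this depends only on $\pi$ and $\sigma_{<j}$. Hence there is a unique context $\sigma(\pi)$ in which the closed slots are exactly those with bit $1$. Only live slots can be closed, so $\sigma(\pi)$ has at most $L$ ones per level. From now on, preferences under $\pi$ are taken in $\Gamma(\sigma(\pi))$.

**Lemma 4.** *If $\pi'$ arises from $\pi$ by switching some states to their preferred actions, then $\sigma(\pi')\ge\sigma(\pi)$ lexicographically.*

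*Proof.* Suppose the two contexts agree before $j$, and slot $j$ is closed under $\pi$. Let $Z$ be the set of states and hubs with $U\ge B_j$ under $\pi$. For a state $s\in Z$, we have $U(s,\pi'(s))\ge U(s)\ge B_j$. So the edge of $\pi'(s)$ has rank at most $j$ and leads into $Z$. The same holds for the edges of hubs in $Z$. By (P1), all these edges are unchanged in $\Gamma(\sigma(\pi'))$. Since $h_j\in Z$, slot $j$ is closed under $\pi'$. □

**Subsystems.** Let $0\le d\le D$, and let $O$ be a set of at most $K_d$ states of level at most $d$. The system $\mathcal S(d,O)$ is obtained by deleting all levels above $d$, and adding $O$ to each of $O_1,\dots,O_d$. The full system is $\mathcal S(D,\emptyset)$. A policy is *finished* in $\mathcal S(d,O)$ if its context has $q=d$.

Lemmas 3 and 4 hold in each subsystem, with $\omega$ its own smallest fresh weight. States in $O$ lie in no support, so Lemma 4 even holds if they are switched arbitrarily.

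Call $s$ a *zero state* if the edge of $\pi(s)$ leads to $\bot$ with weight $0$. A zero state lies outside $O$ and prefers its other action.

**Lemma 5.** *Let $d\ge1$. With probability at least $1-2^{-r}$ over the keys, every unfinished policy of $\mathcal S(d,O)$ has at least $W_d/4$ zero states.*

*Proof.* Fix a context $\sigma$ with at most $L$ ones per level and with $q<d$. Put $p=q+1$. Call a slot *useful* if it is live, has level $q$ or $p$, has bit $0$, and its support meets no other support.

Suppose $\sigma=\sigma(\pi)$. A useful slot would be closed if all its states took right actions, so one of them takes a wrong action. That action leads to $\bot$ and has been zeroed. It therefore suffices to find $W_d/4$ useful slots.

For $e\in\{q,p\}$, at most $K_e$ states are in $O$ or are pins of levels above $e$. Each of them spoils at most one slot of level $e$, by making it non-live or by lying in its support. No slot below level $q$ is live.

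*Case 1: $q\ge1$, and the $L$-th one of level $q$ is at position at least $4W_p\lambda_p$ in that level.* Then level $q$ has at least $4W_p\lambda_p-K_q-L\ge W_d$ useful slots.

*Case 2: otherwise.* Let $Y$ be the union of the supports at level $q$. It is empty if $q=0$, and otherwise
$$|Y|\le4W_p\lambda_p\cdot\lambda_q(r+1)\le N/\lambda_p^2 .$$
The supports of old slots of level $p$ avoid $Y$. Moreover, $Y$ does not depend on the keys of the new slots of level $p$. Given all other keys, their pins form a uniformly random sequence of at most $W_p\lambda_p$ distinct states, drawn from a set of size at least $N/2$. So $W_p/4$ or more of them lie in $Y$ with probability at most
$$\binom{W_p\lambda_p}{W_p/4}\Big(\frac{2}{\lambda_p^2}\Big)^{W_p/4}\le\Big(\frac{22}{\lambda_p}\Big)^{W_p/4}\le2^{-L\lambda_D}.$$
Outside this event, level $p$ has at least $W_p-K_p-L-W_p/4\ge W_d/4$ useful slots.

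There are at most $(m+1)^{LD}$ contexts to consider, and $(m+1)^{LD}2^{-L\lambda_D}\le2^{-r}$. □

We now show that zero states hide the next level. Consider $\mathcal S(d,O)$ with $d\ge1$. Slots of level $d$ are inserted last and have disjoint supports. Hence such a slot is closed exactly when it is live and its whole support takes right actions.

Let $u$ be the level-$d$ part of $\sigma(\pi)$, and suppose it has fewer than $L$ ones. Let $O'$ consist of the states of level below $d$ that are in $O$ or are pins of old slots of level $d$. With the keys whose prefixes extend $u$, the lower levels form a copy $\mathcal S_u$ of $\mathcal S(d-1,O')$. We say that $\pi$ is

- *safe* if every chain of every new slot of level $d$ contains a state taking its wrong action, and
- *masked* if every new slot of level $d$ has a pin that takes its wrong action and is a zero state of $\mathcal S_u$.

**Lemma 6.** *Suppose $\pi$ is safe, masked, and unfinished in $\mathcal S_u$. Then the preferences in $\mathcal S(d,O)$ are as follows.*

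*(1) States of level below $d$, other than pins of old slots of level $d$, have the same preferences as in $\mathcal S_u$.*

*(2) Chain states of new slots of level $d$ prefer their wrong actions.*

*(3) All remaining preferences are determined by $\pi$, $u$, and the keys of the old slots of level $d$.*

*Proof.* The old slots of level $d$ are disjoint from all other supports, so their insertion affects only their own states. By safety, inserting the new slots merely replaces some edges of $\mathcal S_u$ by detours. A detour ends with an edge of the original head and rank, and its other edges have ranks belonging to level $d$. By Lemma 3(1), the closed lower slots are those of $\mathcal S_u$. Hence $q\le d-2$, the zeroing step precedes level $d$, and the graph before level $d$ is inserted agrees with that of $\mathcal S_u$. This also gives (3).

Let $\omega'$ be the smallest fresh weight of $\mathcal S_u$. The fresh weights used in inserting level $d$ sum to less than $\omega'/3$. An optimal route from an action in (1) never stops inside a detour, since completing the detour gives a larger final rank. So the cost of each such action rises by less than $\omega'/3$. Lemma 3(2), applied to $\mathcal S_u$, gives (1).

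For (2), let $c_1,\dots,c_r$ be a chain of a new slot $j$. Masking gives $U(h_j)=0$. There is a number $E\ge0$ such that the wrong action of each $c_i$ costs $E+\phi_i$, where $\phi_i$ is its own fresh weight. From the right action of $c_i$, follow the chain to the next wrong action or to the hub. This costs at most $E$ plus a sum of distinct fresh weights smaller than $\phi_i$, which is less than $E+\phi_i$. □

These preferences do not depend on the pins of the new slots of level $d$, nor on the right actions at those pins.

### 4.3 Complexity

A *player* for $\mathcal S(d,O)$ is a randomised procedure with unlimited memory and no access to the keys. It chooses $\pi_0$. At time $t$ it is told all preferences under $\pi_t$. It forms $\pi_{t+1}$ by switching any set of states, possibly empty, to their preferred actions, and by changing states in $O$ arbitrarily.

Let $t_0=0$ and $t_d=L(t_{d-1}+1)$. Then $L^d\le t_d\le N^D$ for $1\le d\le D$.

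**Lemma 7.** *For every player, the probability that $\pi_t$ is finished for some $t<t_d$ is at most $\varepsilon_d$, where $\varepsilon_0=0$ and*
$$\varepsilon_d=t_d\big(\varepsilon_{d-1}+3Nt_d\exp(-r/32)\big).$$

*Proof.* We use induction on $d$. The case $d=0$ is vacuous. For $d\ge1$, divide the run into *epochs*: maximal intervals in which the level-$d$ part of the context is constant.

Consider an epoch starting at time $\tau$. If $\tau=0$, let $u=0\dots0$. Otherwise, by Lemma 4, the first bit that changes at time $\tau$ changes from $0$ to $1$. Let $u$ consist of the level-$d$ bits up to and including this one, followed by zeros. If $u$ has $L$ ones, it is the actual level-$d$ context and $\pi_\tau$ is finished. Assume it has fewer.

By Lemma 4, no earlier context has used the keys of the new level-$d$ slots of $u$, or the keys of $\mathcal S_u$. Conditioned on the run up to the choice of $\pi_\tau$, and on $u$, these keys are still independent and uniform.

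Define an *ideal run* from time $\tau$. At times $\tau,\dots,\tau+t_{d-1}-1$, the player is given the preferences listed in Lemma 6, whether or not its hypotheses hold. The ideal run is halted if the status of an old slot of level $d$ changes. It is independent of the pins of the new slots and of their right actions. Restricted to the lower levels, it is a legal player for $\mathcal S_u$. Consider four bad events.

(a) *$\pi_\tau$ is not safe.* There are at most $N$ chains, so this has probability at most $N2^{-r}$.

(b) *The ideal run finishes $\mathcal S_u$ before time $\tau+t_{d-1}$.* By induction, this has probability at most $\varepsilon_{d-1}$.

(c) *$d\ge2$, and the conclusion of Lemma 5 fails for $\mathcal S_u$.* This has probability at most $2^{-r}$.

(d) *Neither (b) nor (c) occurs, but an ideal policy before time $\tau+t_{d-1}$ is not masked.* This requires $d\ge2$. Fix the ideal run, a time, and a new slot, and reveal the slot's pins one by one. Each is a zero state taking its wrong action with conditional probability at least
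$$\frac12\cdot\frac{W_{d-1}/4-\lambda_d}{2N}\ge\frac1{32\lambda_{d-1}^4}.$$
All $\lambda_d=\lambda_{d-1}^5$ pins fail with probability at most $\exp(-r/32)$. So (d) has probability at most $Nt_{d-1}\exp(-r/32)$.

Suppose no bad event occurs. Then $\pi_\tau$ is safe, so $u$ is the actual level-$d$ context. Lemma 6 shows, step by step, that the real run follows the ideal run. Part (2) of that lemma keeps each next policy safe. So no new slot closes at or before time $\tau+t_{d-1}$, unless an old slot has changed its status by then.

At most $t_d$ epochs start before time $t_d$. Hence, with probability at least $1-\varepsilon_d$, none of them has a bad event. The number of ones at level $d$ then starts at $0$, and grows by at most one between consecutive epochs. It grows only if the first bit to change belongs to a new slot, in which case the epoch just ended had length at least $t_{d-1}+1$. Reaching $L$ ones therefore takes time at least $L(t_{d-1}+1)=t_d$. □

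Since $\log_2N=6D5^D$ and $r=8^D$, we get $\varepsilon_D\le N^{O(D^2)}\exp(-r/32)=o(1)$.

Now run a rule on the full system, showing it the states that do not take their preferred actions, in a fixed order. By Lemmas 5 and 7, it performs at least $t_D\ge N^{D/2}$ iterations with probability $1-o(1)$.

## 5 Locks Induce Small Games

### 5.1 Generating the Keys

So far we have not used the bound on memory. It enters because, by Lemma 4, a run reads the keys in a single pass. We use the following result.

**Theorem 8** [Nisan, 1992]**.** *There is a constant $c_0>0$ such that the following holds whenever $m\le c_0\ell$. Choose $y\in\{0,1\}^\ell$ and affine Toeplitz maps $f_1,\dots,f_m$ on $\mathbb F_2^\ell$, independently and uniformly. For $\sigma\in\{0,1\}^m$, obtain block $\sigma$ from $y$ by applying, for $j=1,\dots,m$ in turn, those $f_j$ with $\sigma_j=1$. Consider any automaton with at most $2^{c_0\ell}$ states that reads the blocks once, in lexicographic order. Its acceptance probability is within $2^{-c_0\ell}$ of that on independent uniform blocks.*

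Store the key of slot $j$ and prefix $\sigma_{<j}$ in the $j$-th segment of block $\sigma_{<j}0\dots0$. Encode an ordering by giving each state a $4N$-bit label and sorting, with ties broken by index. With uniform blocks, the probability of any tie is at most $2^mm(2N)^22^{-4N}=o(1)$. So the keys have the distribution of Section 4, up to statistical distance $o(1)$.

**Lemma 9.** *For some $\ell=O(M)+N^{O(1)}$, if the keys are generated as in Theorem 8, then every $M$-bit rule performs at least $t_D$ iterations with probability $1-o(1)$.*

*Proof.* Fix the rule's random tape. We simulate $t_D$ iterations by an automaton. It stores the iteration number, the policy, the rule's $M$ bits, the current context, the $m$ keys in use, and its position in the input.

To evaluate a policy, the automaton checks slots $j=1,\dots,m$ in order. By Lemma 4, a discrepancy with the stored context can only be a closed slot whose stored bit is $0$. In that case, it replaces the context by $\sigma_{<j}10\dots0$, which is lexicographically larger. It advances to that block, loads the keys of the slots after $j$, and continues. It then computes the preferences and applies the rule. It accepts if the rule performs $t_D$ iterations.

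The automaton stores $M+N^{O(1)}$ bits, so Theorem 8 applies. Averaging over the tape completes the proof. □

Fix $y,f_1,\dots,f_m$. By (P1), the edges of rank $j$ and their binary weights are computed from $\sigma_{<j}$ by a Boolean circuit. This circuit evaluates at most $m$ Toeplitz maps, and has $N^{O(1)}$ further gates. A Toeplitz map is a convolution, and has circuits of size $\ell\log^{O(1)}\ell$ and depth $\log^{O(1)}\ell$ [Schönhage and Strassen, 1971]. Arranging a circuit in layers of NAND gates multiplies its size by at most a constant times its depth. So all these circuits together have $N^{O(1)}M\log^{O(1)}M$ gates.

### 5.2 Building the Game

**Lemma 10.** *For every $y,f_1,\dots,f_m$, there is a game with $N^{O(1)}M\log^{O(1)}M$ states, whose Max states are the states of the lock system, with the following property. Under every policy, the improvable states are exactly those not taking their preferred actions, and their order by gain is a fixed order of the states.*

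*Proof.* We first use $\gamma=1$, with an absorbing state $\rho_0$ of value $0$. The name of a state also denotes its value. We specify a Min state as a minimum of *options*, each a constant plus a convex combination of states. An option is an action: the constant is its reward, and the coefficients are its transition probabilities.

*Gates.* Say that a state *carries* a bit $x$, with reference $\rho$ and amplitude $\alpha$, if its value is $\rho+\alpha x$. Consider a layer of $k\ge2$ NAND gates whose inputs are carried with a common reference and amplitude. Let $a_i$ be the minimum of the two inputs of gate $i$, and define
$$\rho'=\frac1k\sum_ia_i,\qquad o_i=\frac1k\Big(\rho+\alpha+\sum_{i'\ne i}a_{i'}\Big).$$
Then $o_i$ carries the output of gate $i$, with reference $\rho'$ and amplitude $\alpha/k$. Also $\rho\le\rho'\le\rho+\alpha$. Over a whole layered circuit, the reference therefore moves by at most twice the initial amplitude.

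*Reading the context.* We build stages $0,\dots,m$, using constants $b_1,\dots,b_m$ chosen below. Stage $j$ will carry $\sigma_1,\dots,\sigma_j$ and the description of the edges of rank $j+1$, with reference $\rho_j$ and amplitude $\alpha_j$. Stage $0$ consists of constants.

For $j\ge1$, put $\delta=b_j/100$ and define
$$g=\rho_{j-1}+\tfrac3{100}(h_j-\rho_{j-1}),\quad P=\min\{g,\rho_{j-1}+2\delta\},\quad P'=\min\{g,\rho_{j-1}+\delta\}.$$
Write $\theta_j=(h_j-\rho_{j-1})/b_j$. If
$$|\theta_j-\sigma_j|\le1/3, \tag{1}$$
then $P-P'=\delta\sigma_j$ and $|P'-\rho_{j-1}|\le\delta$. Hence $(\rho_{j-1}+P)/2$ carries $\sigma_j$, with reference $(\rho_{j-1}+P')/2$ and amplitude $\delta/2$.

To bring an earlier bit into the same form, mix its state with $\rho_{j-1}$ to get amplitude $\delta$, and then average with $P'$. Now apply the circuit for rank $j+1$, extended to copy its inputs. If (1) holds for all $j$, every stage carries the intended bits, and $|\rho_j-\rho_{j-1}|\le b_j/50$. For $j\ge1$, the ratio $\alpha_j/b_j$ depends only on the circuit.

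*Wiring.* A *port* $z$ is an action or a hub. All edges of a port have the same rank. For $j\le m$ and each state or hub $v$ of the lock system, define the following weights.

- $w_{z,j,v}$ is the weight of the rank-$j$ edge from $z$ to $v$, or $3b_j$ if there is none.
- $w_{z,j}$ is $3b_j$ if $z$ has an edge of rank $j$, and $0$ otherwise.
- $w_z$ is the weight of the edge from $z$ to $\bot$, or $0$ if there is none.

Each weight $w$ of the first two kinds is a non-negative combination of bits from stage $j-1$, with coefficients summing to at most $4b_j$. So if $\alpha_{j-1}\ge4b_j/\epsilon_j$, a convex combination of states of that stage has value $\rho_{j-1}+w/\epsilon_j$. For any state $X$, we can then form the option
$$\Lambda_j(X,w)=(1-\epsilon_j)X+\epsilon_j(\rho_{j-1}+w/\epsilon_j)=X+w-\epsilon_j(X-\rho_{j-1}).$$
Put $B_j=\rho_{j-1}+b_j$ for $j\le m$, and $B_{m+1}=\rho_m$. Create Min states $\min\{v,B_j\}$, and
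$$A_{z,m+1}=\rho_m+w_z,$$
$$A_{z,j}=\min\Big\{\Lambda_j(A_{z,j+1},w_{z,j}),\ \min_v\Lambda_j\big(\min\{v,B_j\},w_{z,j,v}\big)\Big\}.$$
An action $z$ of Max moves to $A_{z,1}$ with reward $0$. A hub $h$ is the state $A_{h,1}$.

*Constants.* Let $\zeta$ be $\omega/4$ divided by the number of $\Lambda$-options, and let $\epsilon_j=\zeta/b_j$. Choose $b_m,\dots,b_1$ and $\alpha_0$, in this order, so large that
$$b_m\ge100,\qquad\alpha_m\ge1,\qquad b_j\ge100b_{j+1},\qquad\alpha_{j-1}\ge4b_j/\epsilon_j .$$

*Uniqueness of values.* Every option in a stage puts positive probability on $\rho_0$ or on a stage state defined earlier. Every option of $A_{z,j}$ puts positive probability on a stage state. So $\rho_0$ is reached with probability $1$, whatever the players do. For each $\pi$, the equations above therefore have a unique solution, which is $V^\pi$ [Bertsekas and Tsitsiklis, 1991].

*Locating the values.* Fix $\pi$, and let $\sigma=\sigma(\pi)$. Take any vector $\theta$ satisfying (1), and a number $\xi\in[-\zeta,\zeta]$ for each $\Lambda$-option. Feed $\rho_{j-1}+\theta_jb_j$ to stage $j$ in place of $h_j$. This fixes all the references, and makes the weights those of $\Gamma(\sigma)$. We have $|\rho_i-\rho_{j-1}|\le b_j/40$ for $i\ge j$, and $B_j\ge B_{j+1}+1$. Replace each $\Lambda_j(X,w)$ by $X+w+\xi$. What remains is a shortest-path system.

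First let all $\xi$ be $0$. Then every cycle has weight at least $\omega$, and every value is at least $\rho_m$. Let port $z$ have rank $i$. For $j\le\min\{i,m\}$, we have $A_{z,j}\le B_j+1$. An option of weight $3b_j$ costs at least $\rho_m+3b_j>B_j+1$, so it is not used. Hence
$$A_{z,1}=\min_v\big(w_{z,i,v}+\min\{v,B_i\}\big),$$
with the minimum taken over the edges of $z$, or $A_{z,1}=B_{m+1}+w_z$ if $i=m+1$. These are the equations for least route costs, so $A_{z,1}=U(z)$. For $j>i$, we have $A_{z,j}=\rho_m$.

For general $\xi$, cycles stay positive and every value moves by at most $\omega/4$. From the resulting values, define
$$\theta'_j=(h_j-\rho_{j-1})/b_j,\qquad \xi'=-\epsilon_j(X-\rho_{j-1})\ \text{ for the option }\Lambda_j(X,w).$$
Each such $X$ lies in $[\rho_m-1,B_j]$, so $|\xi'|\le\epsilon_jb_j=\zeta$. If $\sigma_j=1$, then $U(h_j)=B_j$. If $\sigma_j=0$, then $\rho_m\le U(h_j)\le B_{j+1}+1$. In both cases $\theta'_j$ satisfies (1).

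Thus $(\theta,\xi)\mapsto(\theta',\xi')$ is a continuous map of a box into itself. By Brouwer's theorem it has a fixed point, which yields a solution of the game's equations. By uniqueness, this solution is $V^\pi$. Lemma 3 now shows that every gain has the required sign, and has absolute value at least $\omega/2$.

*Ordering the gains.* Fix distinct constants $\iota_s\in(0,\omega/4)$. Redirect each action $z$ of a Max state $s$ to a new Min state
$$\min\{A_{z,1},\ (1-\eta)s+\eta A_{z,1}+\iota_s\},$$
where $\eta>0$. Absorption is still certain, and all earlier values are unchanged. A gain $G$ becomes $\min\{G,\eta G+\iota_s\}$. This has the same sign as $G$. For small $\eta$, the positive gains are ordered as the $\iota_s$, under every policy.

*Discounting.* For each of the finitely many pairs of stationary strategies, the discounted values tend to the undiscounted ones as $\gamma\to1$. All the comparisons above are strict, so they persist for some $\gamma<1$.

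The game has a constant number of states per gate, and $N^{O(1)}$ further states. □

### 5.3 Completing the Proof

*Proof of Theorem 1.* Given $n$, take the largest $D$ with $2N\le n$. Since $\log_2N=6D5^D$, we have $N\ge n^{1/7}$ and $D=\Theta(\log\log n)$ for large $n$. Draw $y,f_1,\dots,f_m$ as in Lemma 9, and form the game of Lemma 10. Add Max states with two identical actions until there are $n$ Max states. These are never improvable.

On this game, an $M$-bit rule sees exactly what it sees on the lock system. By Lemma 9, with probability $1-o(1)$ it performs at least $N^{D/2}=n^{\Omega(\log\log n)}$ iterations. □

## 6 Conclusion

We have shown, unconditionally, that no switching rule with bounded memory has a polynomial strong bound on stochastic games, if it observes only the improvable states and their order by gain. A single distribution of games defeats all such rules at once. In particular, no improvement in the choice of the next vertex from the current vertex and its outmap can make PI strongly polynomial on games.

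Three limitations remain. First, we do not obtain the result for MDPs, since Min performs both the rewiring and the computation of the keys. Second, the constants $b_j$ roughly square from one slot to the next, so the bit length of our games can be exponential. Third, the proof does not cover algorithms that inspect the numerical values or the game itself, or that evaluate arbitrary policies as the Fibonacci Seesaw does. The first limitation seems the most important. Removing it would give a lower bound for all bounded-memory combinatorial pivot rules on the linear programs that arise from MDPs.

## References

[Avis and Friedmann, 2017] David Avis and Oliver Friedmann. An exponential lower bound for Cunningham's rule. *Mathematical Programming*, 161, 2017.

[Baligács *et al.*, 2026] Júlia Baligács, Yann Disser, and Nils Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time, 2026. arXiv:2612.37748.

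[Bertsekas and Tsitsiklis, 1991] Dimitri P. Bertsekas and John N. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3), 1991.

[Condon, 1992] Anne Condon. The complexity of stochastic games. *Information and Computation*, 96(2), 1992.

[Disser *et al.*, 2023] Yann Disser, Oliver Friedmann, and Alexander V. Hopp. An exponential lower bound for Zadeh's pivot rule. *Mathematical Programming*, 199, 2023.

[Disser *et al.*, 2026] Yann Disser, Georg Loho, Matthew Maat, and Nils Mosis. Lower bounds for ranking-based pivot rules. In *Proc. STACS*, 2026. arXiv:2512.16684.

[Fearnley, 2010] John Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, 2010.

[Fearnley and Savani, 2016] John Fearnley and Rahul Savani. The complexity of all-switches strategy improvement. In *Proc. SODA*, 2016.

[Friedmann, 2011] Oliver Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science*, 7(3), 2011.

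[Friedmann *et al.*, 2011] Oliver Friedmann, Thomas Dueholm Hansen, and Uri Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. In *Proc. STOC*, 2011.

[Gupta and Kalyanakrishnan, 2017] Anchit Gupta and Shivaram Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proc. IJCAI*, 2017.

[Hansen *et al.*, 2013] Thomas Dueholm Hansen, Peter Bro Miltersen, and Uri Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.

[Hoffman and Karp, 1966] Alan J. Hoffman and Richard M. Karp. On nonterminating stochastic games. *Management Science*, 12(5), 1966.

[Howard, 1960] Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalyanakrishnan *et al.*, 2016] Shivaram Kalyanakrishnan, Utkarsh Mall, and Ritish Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, 2016.

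[Komargodski *et al.*, 2019] Ilan Komargodski, Moni Naor, and Eylon Yogev. White-box vs. black-box complexity of search problems: Ramsey and graph property testing. *Journal of the ACM*, 66(5), 2019.

[Li *et al.*, 2026] Yanyi Li, Jinqi Tang, and Cong Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, 2026. arXiv:2612.15390.

[Ludwig, 1995] Walter Ludwig. A subexponential randomized algorithm for the simple stochastic game problem. *Information and Computation*, 117(1), 1995.

[Mansour and Singh, 1999] Yishay Mansour and Satinder Singh. On the complexity of policy iteration. In *Proc. UAI*, 1999.

[Mei, 2026] Sanyou Mei. Simple strategy-iteration with Dantzig's rule is not strongly polynomial on turn-based deterministic games, 2026. arXiv:2610.27386.

[Nisan, 1992] Noam Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

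[OpenAI, 2026] OpenAI. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time, 2026. Preprint, github.com/openai/math.

[Schönhage and Strassen, 1971] Arnold Schönhage and Volker Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 7, 1971.

[Schurr and Szabó, 2004] Ingo Schurr and Tibor Szabó. Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry*, 31(4), 2004.

[Szabó and Welzl, 2001] Tibor Szabó and Emo Welzl. Unique sink orientations of cubes. In *Proc. FOCS*, 2001.
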